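# On the Least Attribute Leakage of Models Vulnerable to Membership Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine learning model offered as a service may reveal whether a record was in its training set. Zhao et al. reported that classifiers vulnerable to such membership inference (MI) still resist attribute inference (AI), where the attacker completes a partly known record. We determine how far this separation can be pushed, for AI attackers that must always make a guess.

Consider $n$ training records, $\kappa\ge2$ classes, and $m$ attributes with $q=2^\ell$ values each, of which $m'$ are missing at random. Among models that admit MI advantage $\mu\le0.99$, the least possible advantage of the best AI attack is
$$\Theta\Big(q^{-m'}\mu\,\min\Big\{1,\frac{m'}{m}\log_q(n\mu^2)\Big\}\Big).$$
This holds when $n\mu^2$ is at least $q$, at least a large constant times $(\kappa\log 2\ell m)^2$, and at most a small constant times $q^{m-1}$. The lower bound is a black-box reduction that works for every data distribution and training algorithm, but calls the MI attack exponentially often. The upper bound is an explicit, perfectly accurate classifier.

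## 1. Introduction

Prediction APIs let anyone query a model trained on private data. The responses often show whether a given record was used in training [2, 3, 4]. A related concern is that someone who knows part of a training record could use the API to learn the rest.

Zhao et al. [1] argued that the second threat is much weaker than the first. They proved that a successful MI algorithm can fail to distinguish a member from a nearby non-member. They also found that AI attacks built from MI attacks have very little advantage against classifiers. They pointed out that MI can even be desirable, for instance in auditing the use of personal data. This raises a quantitative question: *if a model must admit membership inference, how little can it leak about attributes?*

Take uniform binary records, one missing attribute, and constant MI advantage. A hybrid argument over the attributes gives AI advantage of order $1/m$. One might expect this to be the truth, since a model can admit such an attack while carrying only a constant number of bits of information per record. We show that the answer is $(\log n)/m$, in the range stated above. The reason is that a membership test which is too insensitive to individual attributes cannot overfit $n$ records.

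Our contributions are as follows. Throughout, the AI adversary must output a completion of the partial record, and its advantage is averaged over the set of missing attributes.

- We give a black-box reduction from MI to AI for every distribution on $q$-ary records, $q=2^\ell$, and every training algorithm (Theorem 1). It applies once $n\mu^2$ exceeds a constant times $\kappa\log 2\ell m$. It is information-theoretic and uses $q^m$ calls to the MI attack.
- We construct an accurate classifier on which a one-query MI attack succeeds, while the advantage of *every* AI adversary is small (Theorem 2). In the range given in the abstract, the two theorems match up to a constant, for every number of missing attributes (Corollary 1).
- We prove the inequality behind the reduction (Proposition 1). Up to an error governed by its variation, the $L^1$ norm of any real function on the cube is detected by a small, fixed family of tests.

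## 2. Formal Treatment of the Attacks

### 2.1 Notation and Definitions

**Feature Space.** An attribute takes values in $\mathbb D=\{-1,1\}^\ell$, and $q=2^\ell$. The feature space $\mathbb D^m$ is thus a cube of dimension $N=\ell m$. Let $\mathcal D$ be a distribution on it, and let $c:\mathbb D^m\to[\kappa]$ give the true labels. We write $\log$ for $\log_2$.

**Models.** The training set is $X\leftarrow\mathcal D^n$. A possibly randomized learner turns $X$ and its labels into a fixed function $h_X$, to which adversaries have oracle access. As in [1], their queries and running time are not bounded.

**Portions and Siblings.** For $S\subseteq[m]$, the *portion* $\phi_S(x)$ is $x$ with the attributes in $S$ masked. The *siblings* $\Phi_S(x)$ are the $q^{|S|}$ vectors with that portion.

Both experiments below come from [1, 3]. In each, a fair bit $b$ is drawn. The challenge $x$ is a uniformly chosen entry of $X$ if $b=1$, and a fresh sample from $\mathcal D$ if $b=0$.

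**Experiment 1 (MI).** The adversary $\mathcal A$ receives $(x,c(x))$ and outputs a bit. Its advantage is
$$\Pr[\mathcal A=1\mid b=1]-\Pr[\mathcal A=1\mid b=0].$$

**Experiment 2 (AI).** Fix $S$ of size $m'$, where $1\le m'<m$. The adversary $\mathcal B$ receives $(\phi_S(x),c(x))$ and outputs some $x'\in\Phi_S(x)$. Its advantage is
$$\mathrm{Adv}(\mathcal B,S)=\Pr[x'=x\mid b=1]-\Pr[x'=x\mid b=0].$$
We write $\overline{\mathrm{Adv}}(\mathcal B)$ for the mean over all $S$ of size $m'$.

**Forced Guesses.** The attacks evaluated in [1] always output a sibling, but the formal definition there does not require this. We do require it. Otherwise an adversary could pick a random sibling and withdraw it whenever the MI attack rejects it [3]. That earns advantage $q^{-m'}\mu$ without ever being more accurate than a blind guess.

**Variation.** Norms and inner products on the cube use the uniform measure. Let $x^{\oplus i}$ be $x$ with bit $i$ flipped, and define
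$$\partial_i g(x)=\tfrac12\big(g(x)-g(x^{\oplus i})\big),\qquad V(g)=\sum_{i=1}^N\|\partial_i g\|_1 .$$

We use three standard facts. The first two are in [9], and the third follows from Hoeffding's lemma.

- **(F1) Hypercontractivity.** The Fourier coefficients of $g$ satisfy $\sum_{|I|\le d}\hat g(I)^2\le3^d\|g\|_{4/3}^2$.
- **(F2) Edge isoperimetry.** A set $A$ of measure $\alpha>0$ satisfies $V(1_A)\ge\alpha\log(1/\alpha)$.
- **(F3) Finite classes.** For $M$ functions into $[-1,1]$ and $t$ i.i.d. points, the largest excess of an empirical mean over its true mean has expectation at most $\sqrt{2\ln M/t}$.

### 2.2 Formal Results

**Theorem 1.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $0<\mu\le1$ and suppose that*
$$\nu:=\frac{n\mu^2}{\kappa\log 2N}\ge C_1 .$$
*Then there is a black-box reduction that turns an MI adversary $\mathcal A$ into an AI adversary $\mathcal B$, using $q^m$ calls to $\mathcal A$. It does not depend on $\mathcal D$, $c$ or the learner. Whenever $\mathcal A$ has advantage at least $\mu$,*
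$$\overline{\mathrm{Adv}}(\mathcal B)\ge c_1\,q^{-m'}\mu\,\min\Big\{1,\frac{m'}m\log_q\nu\Big\}.$$

In particular, the bound holds for some fixed $S$. If $\mathcal A$ ignores the label, so does $\mathcal B$. On uniform data, $\mathcal B$ then succeeds on non-members with probability exactly $q^{-m'}$, so its advantage is a true gain in accuracy. On other data, part of the advantage may come from answering non-members badly, which the definition also rewards.

**Theorem 2.** *There is an absolute constant $C_2$ with the following property. Let $0<\mu\le0.99$ and $q\le n\mu^2\le2^{-21}q^{m-1}$. Let $\mathcal D$ be uniform, and let the label be the first bit of the first attribute. Then there is a learner such that:*

1. *its classifier always predicts the true label;*
2. *thresholding the confidence of one query gives MI advantage exactly $\mu$;*
3. *for every $m'$, every AI adversary satisfies*
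$$\overline{\mathrm{Adv}}(\mathcal B)\le C_2\,q^{-m'}\mu\,\min\Big\{1,\frac{m'}m\log_q(n\mu^2)\Big\}.$$

*The bound in item 3 also holds for each fixed $S$ with $1\notin S$.*

**Corollary 1.** *Let $\kappa\ge2$, $0<\mu\le0.99$, and*
$$\max\{q,(C_1\kappa\log2N)^2\}\le n\mu^2\le2^{-21}q^{m-1}.$$
*Over all distributions, labelings and learners that admit MI advantage at least $\mu$, the infimum of $\sup_{\mathcal B}\overline{\mathrm{Adv}}(\mathcal B)$ is*
$$\Theta\Big(q^{-m'}\mu\,\min\Big\{1,\frac{m'}m\log_q(n\mu^2)\Big\}\Big).$$

*Proof.* We may take $C_1\ge1$. Then $\nu\ge C_1\sqrt{n\mu^2}$, so Theorems 1 and 2 both apply and their bounds agree up to a constant. ∎

## 3. From Membership Inference to Attribute Inference

We split the decision function of the MI attack into two parts. One is the gain of a rule for guessing missing attributes. The other is a mixture of tests from a family that is too small to overfit. The family is supplied by the following result.

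**Proposition 1.** *There is an absolute constant $C_0\ge2$ such that, for all integers $N,K\ge1$, there is a family $\mathcal T$ of functions $\{-1,1\}^N\to\{-1,1\}$ with $2\ln|\mathcal T|\le2^{C_0K}\log2N$ and*
$$\|g\|_1\le\frac4K V(g)+2\max_{\tau\in\mathcal T}\langle g,\tau\rangle\qquad\text{for every }g:\{-1,1\}^N\to\mathbb R .$$

*Proof.* See Appendix B. ∎

### 3.1 Missing Attributes and Variation

Let $g_S(x)=\max_{x'\in\Phi_S(x)}g(x')$, and put
$$\delta(g)=\mathbb E_{|S|=m'}\,\mathbb E_x\,[g_S(x)-g(x)].$$

**Lemma 1.** *For every $g$ there is a function $G$ with $\|G-g\|_1\le\delta(g)$ and $V(G)\le(N/m')\,\delta(g)$.*

*Proof.* Let $G_j=\mathbb E_{|S|=j}\,g_S$. Then $g=G_0\le G_1\le\dots\le G_{m'}$ pointwise, and $\mathbb EG_{m'}-\mathbb Eg=\delta(g)$. Hence $\|G_j-g\|_1\le\delta(g)$ for all $j\le m'$.

The function $g_S$ does not depend on the attributes in $S$. If bit $i$ belongs to an attribute $a\notin S$, then
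$$\|\partial_i g_S\|_1=\mathbb E\big[\max\{g_S(x),g_S(x^{\oplus i})\}-g_S(x)\big]\le\mathbb E[g_{S\cup\{a\}}-g_S].$$
Sum over $i$, average over $S$, and use the convexity of $V$. This gives
$$V(G_j)\le\ell(m-j)\,(\mathbb EG_{j+1}-\mathbb EG_j).$$
For some $j<m'$ the last factor is at most $\delta(g)/m'$. Take $G=G_j$. ∎

### 3.2 Guessing Rules

A *guessing rule* $\gamma$ assigns to each portion with $m'$ masked attributes a distribution on its siblings. Let $p_\gamma(x)$ be the probability that $\gamma$ outputs $x$ on input $\phi_S(x)$, for uniformly random $S$.

**Lemma 2.** *Let $\theta=\frac17\min\{1,m'K/N\}$. For every $f:\mathbb D^m\to[-1,1]$ there are a guessing rule $\gamma$ and a function $\tau$ in the convex hull of $\mathcal T$ such that*
$$p_\gamma(x)=q^{-m'}\big(1+\theta\,(f(x)-2\tau(x))\big)\qquad\text{for every }x. \tag{1}$$

*Proof.* Given any $g$, apply Proposition 1 to the function $G$ of Lemma 1. We obtain
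$$\|g\|_1\le\Big(3+\frac{4N}{m'K}\Big)\delta(g)+2\max_{\tau\in\mathcal T}\langle g,\tau\rangle\le\frac{\delta(g)}\theta+2\max_{\tau\in\mathcal T}\langle g,\tau\rangle. \tag{2}$$

The set $\mathcal P$ of all functions $q^{m'}p_\gamma-1$ is compact and convex. To maximize $\langle g,q^{m'}p_\gamma-1\rangle$, a rule should always output a sibling on which $g$ is largest. The maximum is therefore $\delta(g)$.

So the right side of (2) is the support function of $\theta^{-1}\mathcal P+2\operatorname{conv}\mathcal T$. The left side is the support function of the set of all functions into $[-1,1]$. By the separating hyperplane theorem, the latter set is contained in the former. This is (1). ∎

### 3.3 Proof of Theorem 1

Take $C_1=2^{C_0+2}$ and $K=\lfloor\log(\nu/4)/C_0\rfloor$. Then $K\ge1$ and $K\ge(\log\nu)/(4C_0)$.

On input $(\phi_S(x),y)$, the adversary $\mathcal B$ proceeds as follows.

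1. Sample coins for $\mathcal A$ once. With these coins, compute $f_y(x')=2\mathcal A(x',y)-1$ for every $x'\in\mathbb D^m$.
2. Choose a pair $(\gamma_y,\tau_y)$ as in Lemma 2, by a fixed procedure that looks only at $f_y$.
3. Output a guess drawn from $\gamma_y$ on $\phi_S(x)$.

Condition on $X$, the model, the coins of $\mathcal A$ and the challenge $x$. By (1), the success probability averaged over $S$ is
$$q^{-m'}\big(1+\theta\,(f_{c(x)}(x)-2\tau_{c(x)}(x))\big).$$

We compare the expectations of this expression for members and non-members. The term $f_{c(x)}(x)$ has a gap of at least $2\mu$.

The function $x\mapsto\tau_{c(x)}(x)$ is a convex combination of the functions $x\mapsto\sigma_{c(x)}(x)$ with $(\sigma_1,\dots,\sigma_\kappa)\in\mathcal T^\kappa$. This family does not depend on $X$. By (F3), the gap of $\tau_{c(x)}(x)$ is at most
$$\sqrt{\frac{2\kappa\ln|\mathcal T|}{n}}\le\sqrt{\frac{\kappa\nu\log 2N}{4n}}=\frac\mu2 .$$

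Hence $\overline{\mathrm{Adv}}(\mathcal B)\ge q^{-m'}\theta\mu$. Since $K/N\ge(\log_q\nu)/(4C_0m)$, the theorem follows with $c_1=1/(28C_0)$. ∎

**Observation 1.** *With constant MI advantage and $\nu\ge C_1$, some AI attack has advantage a constant fraction of the blind success rate $q^{-m'}$ as soon as $m/\log_q\nu$ attributes are missing.*

### 3.4 An Efficient Special Case

On uniform data, few calls suffice if the MI attack has a small false positive rate. The following is a logarithmic form of Yao's next-bit argument [8], included for comparison.

**Proposition 2.** *Let $\mathcal D$ be uniform and $m'=1$. Suppose that $\mathcal A$ ignores labels, accepts members with probability at least $t$, and accepts non-members with probability at most $\beta$, where $0<\beta\le t$. Then some $\mathcal B$ makes at most $1+t/\beta$ calls in expectation and satisfies*
$$\overline{\mathrm{Adv}}(\mathcal B)\ge\frac{t\,(\ln(t/\beta)-1)}{qm}.$$

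*Proof.* Let $\zeta=\beta/t$, and suppose attribute $i$ is missing. Keep attributes $1,\dots,i-1$ and draw the others uniformly, obtaining $x'$. Stop with probability $(\zeta+\mathcal A(x'))/(1+\zeta)$, and otherwise repeat. Guess attribute $i$ of the last $x'$. The expected number of calls is at most $1+1/\zeta$.

Given the model, let $u_i$ be $\zeta$ plus the acceptance probability of a uniform vector that agrees with $x$ on its first $i$ attributes. The guess is right with probability $u_i/(qu_{i-1})$. Since $z\ge1+\ln z$, the average over $i$ is at least $q^{-1}(1+m^{-1}\ln(u_m/u_0))$.

For members, concavity gives $\mathbb E\ln(u_m/\zeta)\ge t\ln(1+1/\zeta)$. Also $\mathbb E\ln(u_0/\zeta)\le\beta/\zeta=t$. For non-members, the success probability is $1/q$. ∎

For constant $\beta$ this bound does not grow with $n$. That is the case in which Theorem 1 is needed.

## 4. A Classifier with the Least Attribute Leakage

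The learner for Theorem 2 remembers a short fingerprint of the training set, taken from a few random attributes.

**Construction.** If $\mu\le1/4$, let $r=2$ and let $L$ be the least power of two that is at least $16n\mu^2$. Otherwise, let $r=256$ and let $L$ be the least power of two that is at least $200n$. In both cases $Lr\le2^{21}n\mu^2$. Thus $a=\lceil\log_q(Lr)\rceil$ satisfies
$$a\le m-1,\qquad a\le23\log_q(n\mu^2).$$

Choose a uniformly random set $J\subseteq\{2,\dots,m\}$ of size $a$. Use $\log(Lr)$ bits of these attributes to divide the feature space into $L$ groups of $r$ equal cells.

The learner marks one cell in each group. With probability $p$, fixed below, it marks in every group a cell containing the most training records, breaking ties uniformly. Otherwise it marks independent uniformly random cells.

The classifier outputs the true label, with confidence $0.9$ on marked cells and $0.8$ elsewhere. This proves item 1.

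**Membership Inference.** The attack accepts when the confidence is $0.9$. It accepts a non-member with probability $1/r$. We claim that its advantage is at least $\mu$ when $p=1$.

Suppose $\mu\le1/4$. Let $Y$ be the difference between the two cell counts in one group, and let $\rho=n/L\le1/(16\mu^2)$. Then $\mathbb EY^2=\rho$ and $\mathbb EY^4\le\rho+3\rho^2$. By Hölder's inequality, the advantage is
$$\frac{\mathbb E|Y|}{2\rho}\ge\frac{(\mathbb EY^2)^{3/2}}{2\rho\,(\mathbb EY^4)^{1/2}}\ge\frac1{2\sqrt{1+3\rho}}\ge\mu .$$

Suppose $\mu>1/4$. A member is alone in its group with probability at least $1-1/200$. So the advantage is at least $1-1/200-1/256>0.99$.

The advantage is proportional to $p$. Choose $p$ to make it exactly $\mu$. This proves item 2.

**Attribute Inference.** Give the adversary $J$ and the marks, which determine the model.

Given $J$, the joint law of the marks and a random member is invariant under permuting the groups, the cells within a group, and the points within a cell. These permutations have two orbits on pairs (marks, $x$), according to whether $x$ is marked. Hence, given $J$ and the marks, a member has density $1+g$ with respect to the uniform measure, where $g=r\mu$ on marked cells and $g=-r\mu/(r-1)$ elsewhere.

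Let $\pi(x)$ be the probability that $\mathcal B$ outputs $x$ on input $(\phi_S(x),c(x))$. The conditional advantage is $\langle g,\pi\rangle$. There are three cases.

- If $1\notin S$ and $S\cap J=\emptyset$, then $\pi$ sums to $1$ over each set of siblings, and $g$ is constant on that set. The advantage is $q^{-m'}\mathbb Eg=0$.
- If $1\notin S$ and $S$ meets $J$, then $\pi$ still sums to $1$. The advantage is at most $q^{-m'}r\mu$.
- If $1\in S$, then $\pi$ sums to at most $2$, since there are two labels. The advantage is at most $2q^{-m'}r\mu$.

A fixed $S$ meets $J$ with probability at most $\min\{1,m'a/(m-1)\}$. A random $S$ contains $1$ with probability $m'/m$. Since $r\le256$ and $\log_q(n\mu^2)\ge1$, item 3 and the statement for fixed $S$ follow. ∎

**Observation 2.** *In the range of Corollary 1, a fingerprint of $O(\log_q(n\mu^2))$ random attributes is, up to a constant factor, the least revealing way to permit membership inference.*

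## 5. Related Work

Yeom et al. [3] introduced the advantage definitions used here and gave reductions between MI and AI. Salem et al. [5] placed these in a general framework of games. The basic reduction from MI to AI in that work allows the AI adversary to abstain. Corollary 1 shows that forbidding abstention costs, in the worst case, a factor of order $\min\{1,(m'/m)\log_q(n\mu^2)\}$.

The closest work is that of Zhao et al. [1]. Their formal separation concerns one algorithm, and their experiments concern particular attacks. Theorem 2 covers all AI adversaries, and Theorem 1 limits every separation of this kind. Our constants are too weak to predict their measurements. Jayaraman and Evans [6] compare AI attacks with imputation experimentally. Levi and Dagan [7] reduce MI to reconstruction, which is a different target.

Proposition 1 belongs to the study of functions with small total influence. Lemma 4 below is Friedgut's argument [10], whose real-valued forms appear in [11, 12]. Kelman et al. [13] showed that a Boolean function of total influence $K$ is concentrated on $2^{O(K\log K)}$ Fourier coefficients. Using their theorem in place of our Appendix A would lose a factor $\log\log\nu$ in Theorem 1. The Fourier entropy-influence conjecture [14] would remove this loss. We neither assume nor prove that conjecture, since we need only short descriptions, and these need not be Fourier expansions. Lovett and Zhang [15] removed a similar logarithm for DNF sparsification.

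Three further ideas are borrowed. The sampling pattern in Lemma 3 is that of Smolyak's sparse grids [16]. Lemma 5 uses the argument of Chang's lemma [17]. Appendix B uses Maurey's sampling argument [18].

## 6. Conclusion

For adversaries that must guess, and in the range of Corollary 1, we have determined up to a constant how well a model can resist attribute inference while admitting membership inference. The unavoidable leakage grows with the logarithm of the training set size, until it becomes proportional to the blind success rate. We leave open whether polynomially many queries achieve this bound when the MI attack has a constant false positive rate.

## Appendix A. Describing Functions of Small Variation

We bound description lengths by splitting the coordinates in half and recursing. The main point is that each split causes only a small additive loss.

Write $\lambda(N)=\log2N$ and $\chi_I(x)=\prod_{i\in I}x_i$. A *random function* is a finitely supported random map from a finite set, with the uniform measure, into $[-1,1]$. Its error at $R$ bits is
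$$e_F(R)=\min_{|\mathcal C|\le2^R}\ \mathbb E\min_{\varphi\in\mathcal C}\|F-\varphi\|_2^2,$$
where the *codebook* $\mathcal C$ consists of functions into $[-1,1]$.

Any randomized scheme with at most $2^R$ messages and mean squared error $\epsilon$ shows that $e_F(R)\le\epsilon$. This remains true if the encoder and decoder share randomness independent of $F$: fix that randomness and clip the outputs.

Since $e_F$ is nonincreasing and at most $1$, for $a\ge1$ we have
$$\sum_{w=1}^Te_F(2^wR)\le\lceil\log a\rceil+\sum_{w=1}^Te_F(a2^wR). \tag{3}$$

### A.1 Rows and Columns

**Lemma 3.** *Let $F$ be a random function on $\Omega_1\times\Omega_2$. Let $F_{\rm row}=F(x,\cdot)$ and $F_{\rm col}=F(\cdot,y)$, for uniform $x,y$ independent of $F$. For every integer $T\ge2$,*
$$\sum_{w=1}^Te_F(2^w)\le\sum_{w=1}^T\big(e_{F_{\rm row}}(2^w)+e_{F_{\rm col}}(2^w)\big)+O(\log T).$$

*Proof.* Let $\mathcal R_v$ be an optimal codebook for $F_{\rm row}$ at $2^v$ bits. Let $r_v$ be $F$ with each row replaced by a nearest codeword. Define $s_u$ in the same way from the columns, at $2^u$ bits.

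The shared randomness $\xi$ is a sequence $y_1,\dots,y_{t_T}$ of independent uniform points of $\Omega_2$, where $t_v=T^42^v$. For $1\le w\le T$, the message $M_w$ lists the columns $s_u(\cdot,y_j)$ for all $u\le w$ and $j\le t_{w+1-u}$. It has at most $2T^52^w$ bits, and it determines the earlier messages.

We work in the Hilbert space with inner product $[G,H]=\mathbb E\langle G,H\rangle$ and norm $\|\cdot\|$. Let $E_w$ be conditional expectation given $(\xi,M_w)$, and let $E_{T+1}$ be the identity. The operators $P_w=E_{w+1}-E_w$ are orthogonal projections with mutually orthogonal ranges. Decoding $M_w$ as $E_wF$ gives
$$\sum_{w=1}^Te_F(2T^52^w)\le\sum_{w=1}^T\|F-E_wF\|^2=\sum_{w=1}^Tw\,\|P_wF\|^2. \tag{4}$$

Fix $u,v\ge1$ with $u+v=w+1$. We claim that
$$|[P_wr_v,P_ws_u]|\le3/T^2. \tag{5}$$
The inner product equals $[P_wr_v,s_u]$. For $j\le t_v$, both $y_j$ and $s_u(\cdot,y_j)$ are determined by $(\xi,M_w)$. Since $E_wP_w=0$, for every $x$ we have
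$$\mathbb E\big[(P_wr_v)(x,y_j)\,s_u(x,y_j)\big]=0 .$$
Each row of $P_wr_v$ is a difference of two elements of $\operatorname{conv}\mathcal R_v$. Therefore
$$|[P_wr_v,s_u]|\le2\,\mathbb E\,\mathbb E_x\max_{\varphi\in\mathcal R_v}\Big|\mathbb E_y\,\varphi(y)s_u(x,y)-\frac1{t_v}\sum_{j\le t_v}\varphi(y_j)s_u(x,y_j)\Big| .$$
The function $s_u$ is independent of $\xi$. By (F3), the right side is at most $2\sqrt{2\ln(2|\mathcal R_v|)/t_v}\le3/T^2$. This proves (5).

Expanding $\|P_w(F-r_v-s_u)\|^2\ge0$ and using (5) gives
$$\|P_wF\|^2\le\|P_w(F-r_v)\|^2+\|P_w(F-s_u)\|^2+6/T^2 .$$
Sum this over the $w$ pairs with $u+v=w+1$, and then over $w$. By orthogonality, the right side of (4) is at most
$$\sum_{v=1}^T\|F-r_v\|^2+\sum_{u=1}^T\|F-s_u\|^2+6 .$$
The two sums are the row and column errors in the statement. Apply (3) with $a=2T^5$ to finish. ∎

### A.2 Reducing the Dimension

For $k\ge1$, call a random function $F$ on $\{-1,1\}^N$ *$k$-tame* if
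$$\mathbb E\,V(F)\le k,\qquad\mathbb E\sum_I|I|(|I|-1)(|I|-2)\,\hat F(I)^2\le k^3 .$$

**Lemma 4.** *Let $F$ be $k$-tame and $d\ge2$ an integer. Let $J=J(F)$ consist of the $\min\{N,2^{9d}\}$ coordinates with the largest $\|\partial_iF\|_1$. Then*
$$\mathbb E\sum_{|I|>d\ \text{or}\ I\not\subseteq J}\hat F(I)^2\le\frac{3k^3}{d^3}. \tag{6}$$
*Moreover, $e_F(2^w\lambda(N))=O(k^3w^{-3/2})$ for all $w\ge1$.*

*Proof.* By tameness, the sets with $|I|>d$ contribute at most $k^3/(d^3-d)\le2k^3/d^3$.

Let $W$ be the Fourier weight on the sets with $|I|\le d$ and $I\not\subseteq J$. For $i\notin J$ we have $\|\partial_iF\|_1\le2^{-9d}V(F)$. Since $|\partial_iF|\le1$, (F1) gives
$$W\le3^d\sum_{i\notin J}\|\partial_iF\|_1^{3/2}\le3^d2^{-9d/2}V(F)^{3/2}.$$
As $W\le1$, we get $W\le W^{2/3}\le3^{-d}V(F)\le V(F)/d^3$. This proves (6).

At most $Q=2^{10d^2}$ sets $I\subseteq J$ have $|I|\le d$. Send $J$ and these coefficients, each rounded to a multiple of $1/Q$. This takes at most $2^{9d}\lambda(N)+Q^2\le2^{21d^2}\lambda(N)$ bits. The error is at most $3k^3/d^3+1/Q\le4k^3/d^3$. For $w\ge84$, take $d=\lfloor\sqrt{w/21}\rfloor$. For smaller $w$, use $e_F\le1$. ∎

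The set $J$ is still too large to name. The next lemma shows that an $R$-bit description needs the names of only about $R$ coordinates.

**Lemma 5.** *Let $k\ge2$ be an integer and let $F$ be $k$-tame in dimension $N$. There is a $k$-tame $G$ in dimension $N'\le2^{9k^5}$ such that, for all $R\ge1$,*
$$e_F\big(k^{27}R\,\lambda(N)\big)\le e_G(R)+10k^{-6}.$$

*Proof.* Put $d=k^5$ and $\eta=k^{-6}$, so that the bound in (6) is $3\eta^2$. Let $J$ be as in Lemma 4, let $N'=|J|$, and let $\pi:[N']\to J$ be the increasing bijection. Write $a_I=\hat F(\pi(I))$. For an independent uniform $z\in\{-1,1\}^{N'}$, define
$$G=\sum_{I\subseteq[N']}a_I\,\chi_I(z)\,\chi_I .$$
Thus $G$ arises from $F$ by averaging out the coordinates outside $J$, renaming the rest, and flipping signs. It is therefore $k$-tame.

Take an optimal codebook for $G$ at $R$ bits. For fixed $F$, partition the values of $z$ into cells according to the codeword $\varphi$ nearest to $G$. Call a cell *small* if its measure is less than $\eta2^{-R}$. Small cells have total measure at most $\eta$. On them the encoder sends a special symbol and the decoder outputs $0$.

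Now fix a cell $Z$ that is not small, and put $\theta_I=\mathbb E_{z\in Z}\,\chi_I(z)$. Let $U$ be the union of all $I$ with $|I|\le d$ and $|\theta_I|\ge\eta$. Greedily choose such sets $I_1,\dots,I_j$ with union $U$, each containing a coordinate that is absent from the earlier ones.

For uniform $z$, the corresponding characters are independent uniform signs. Let $Y=\sum_{i\le j}\operatorname{sign}(\theta_{I_i})\chi_{I_i}(z)$. Jensen's inequality and Hoeffding's lemma give
$$e^{j\eta^2}\le\mathbb E_{z\in Z}\,e^{\eta Y}\le\frac{2^R}{\eta}\,e^{j\eta^2/2}.$$
Hence $j\le4R\eta^{-3}$, and $|U|\le4Rk^{23}$.

The encoder sends $\varphi$ and the triples $(i,\pi(i),z_i)$ for $i\in U$. Including the special symbol, this takes at most
$$1+R+8Rk^{23}\lambda(N)\le k^{27}R\,\lambda(N)$$
bits. The decoder outputs $\sum_{I\subseteq U}\hat\varphi(I)\chi_I(z)\chi_{\pi(I)}$.

For $I\not\subseteq U$, use the inequality $a_I^2\le(a_I\chi_I(z)-\hat\varphi(I))^2+2a_I\hat\varphi(I)\chi_I(z)$. By Parseval's identity, the squared error is at most
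$$\sum_{I\not\subseteq J}\hat F(I)^2+\|G-\varphi\|_2^2+2\sum_{I\not\subseteq U}a_I\hat\varphi(I)\chi_I(z).$$
Averaging over $z\in Z$ replaces $\chi_I(z)$ by $\theta_I$ in the last sum. If $I\not\subseteq U$ and $|I|\le d$, then $|\theta_I|<\eta$. By Cauchy–Schwarz, the averaged last term is at most
$$2\eta+2\Big(\sum_{|I|>d}\hat F(I)^2\Big)^{1/2}.$$
Taking expectations and using (6), the total error is at most
$$\eta+3\eta^2+e_G(R)+2\eta+2\sqrt3\,\eta\le e_G(R)+10\eta.\qquad∎$$

### A.3 The Recursion

**Lemma 6.** *If $k$ is a power of two and $F$ is $k$-tame in dimension $N$, then*
$$\Psi(F):=\sum_{w\ge1}e_F(2^w\lambda(N))=O(k).$$

*Proof.* Let $\psi(k)$ be the supremum of $\Psi(F)$ over all $k$-tame $F$ in all dimensions. It is finite by Lemma 4.

Let $k\ge2$ and $T=k^6$. By Lemma 4, the terms with $w>T$ contribute $O(1)$. By (3) and Lemma 5,
$$\Psi(F)\le\sum_{w=1}^Te_G(2^w)+O(\log k).$$

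For $A\subseteq[N']$, let $G_A$ be obtained from $G$ by fixing the coordinates outside $A$ uniformly at random. Let $H$ be $G_A$ for a uniformly random $A$, regarded as a function of all $N'$ coordinates. Averaging a codeword over the coordinates outside $A$ cannot move it farther from $G_A$. Hence $\mathbb E_A\,e_{G_A}(R)\le e_H(R)$.

Apply Lemma 3 to the split into $A$ and its complement, and average over $A$:
$$\sum_{w=1}^Te_G(2^w)\le2\sum_{w=1}^Te_H(2^w)+O(\log k).$$

The function $H$ is $(k/2)$-tame. Indeed, each coordinate is free with probability $1/2$, so the expected variation is halved. The expected Fourier weight on $I$ moves to $I\cap A$, and an ordered triple of distinct elements of $I$ lies in $A$ with probability $1/8$. So the second quantity in the definition of tameness is divided by $8$.

Since $\lambda(N')\le9k^5+1$, inequality (3) gives $\sum_{w\le T}e_H(2^w)\le\psi(k/2)+O(\log k)$. Altogether,
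$$\psi(k)\le2\psi(k/2)+O(\log k).$$
Dividing by $k$ and iterating yields $\psi(k)/k\le\psi(1)+O\big(\sum_{i\ge1}i2^{-i}\big)=O(1)$. ∎

**Lemma 7.** *Let $\epsilon=1/32$ and $K\ge1$. The functions $f:\{-1,1\}^N\to\{0,1\}$ with $V(f)\le K$ have a subfamily $\mathcal N$ such that each of them is within $L^2$ distance $\epsilon$ of $\mathcal N$, and $\log|\mathcal N|\le2^{O(K)}\lambda(N)$.*

*Proof.* Let $\mathcal N$ be a maximal subfamily whose pairwise distances exceed $\epsilon$. Draw $f$ uniformly from $\mathcal N$. Let $k$ be the least power of two that is at least $32K/\epsilon^2$, and put
$$F=\sum_Ie^{-|I|/k}\hat f(I)\chi_I .$$
This is an average of translates of $f$, so $|F|\le1$ and $V(F)\le K$. Since $j^3e^{-2j/k}\le k^3$ for all $j\ge0$, the function $F$ is $k$-tame. Also,
$$\|f-F\|_2^2\le\frac1k\sum_I|I|\hat f(I)^2\le\frac{V(f)}k\le\frac{\epsilon^2}{32}.$$

By Lemma 6 and monotonicity, $e_F(2^w\lambda(N))\le\epsilon^2/32$ for some $w=O(K)$. The mean squared distance from $f$ to the corresponding codebook is then at most $\epsilon^2/8$. So at least half of $\mathcal N$ lies within $\epsilon/2$ of a codeword. No codeword is that close to two elements of $\mathcal N$. Hence $\log|\mathcal N|\le1+2^w\lambda(N)$. ∎

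## Appendix B. Proof of Proposition 1

Proposition 1 concerns unbounded functions, whose mass may sit on very small sets. We therefore first turn Lemma 7 into an approximation with *relative* error.

**Lemma 8.** *For integers $N,K\ge1$ there is a family $\mathcal S$ of subsets of $\{-1,1\}^N$, with $\log|\mathcal S|\le2^{O(K)}\lambda(N)$, that has the following property. If $A$ has measure $\alpha>0$ and $V(1_A)\le K\alpha$, then $\|1_A-1_B\|_1\le\alpha/8$ for some $B\in\mathcal S$.*

*Proof.* If $\alpha>1/2$, Lemma 7 gives a set with error at most $\epsilon^2\le\alpha/8$. Include all the sets of that lemma in $\mathcal S$.

Suppose $\alpha\le1/2$, and let $t=\lceil1/(2\alpha)\rceil$. Then $1/2\le t\alpha\le1$. By (F2) we have $\alpha\ge2^{-K}$, so $t\le2^K$. On $tN$ coordinates, define
$$f(x^{(1)},\dots,x^{(t)})=\max_{j\le t}1_A(x^{(j)}).$$
Then $V(f)\le tV(1_A)\le K$. Let $\tilde f$ be an approximation to $f$ from Lemma 7, in dimension $tN$.

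The maps $\Pi_jf=\mathbb E[f\mid x^{(j)}]-\mathbb Ef$ are orthogonal projections with mutually orthogonal ranges. So for some $j$,
$$\|\Pi_jf-\Pi_j\tilde f\|_2^2\le\epsilon^2/t\le2\epsilon^2\alpha .$$
A direct calculation gives $\Pi_jf=(1-\alpha)^{t-1}(1_A-\alpha)$. Since $(t-1)\alpha<1/2$, this is at least $1/4$ on $A$, and it is negative off $A$. By Markov's inequality, the set $B=\{\Pi_j\tilde f>1/8\}$ satisfies
$$\|1_A-1_B\|_1\le128\,\epsilon^2\alpha=\alpha/8 .$$

Include in $\mathcal S$ the sets obtained in this way from all choices of $j\le t\le2^K$ and $\tilde f$. The size bound follows from $\lambda(tN)\le(K+1)\lambda(N)$. ∎

*Proof of Proposition 1.* Add the empty set to $\mathcal S$, and let $M=64\cdot4^K$. Let $\mathcal T$ consist of the functions
$$\operatorname{sign}\Big(\sum_{j=1}^M\pm1_{B_j}\Big),\qquad B_1,\dots,B_M\in\mathcal S,$$
with $\operatorname{sign}(0)=1$. Then $\log|\mathcal T|\le M\log(2|\mathcal S|)\le2^{O(K)}\lambda(N)$, as required.

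Decompose $g$ into its nonempty level sets $\{g>s\}$ and $\{g<-s\}$, for $s>0$. This gives a finite sum $g=\sum_i\omega_i\sigma_i1_{A_i}$ with $\omega_i>0$ and $\sigma_i=\pm1$. If $\alpha_i$ is the measure of $A_i$, then
$$\|g\|_1=\sum_i\omega_i\alpha_i,\qquad V(g)=\sum_i\omega_iV(1_{A_i}).$$

We simplify this sum in three steps.

1. Delete the terms with $V(1_{A_i})>K\alpha_i$. The $L^1$ error is at most $V(g)/K$.
2. Replace each remaining $A_i$ by a set $B_i$ from Lemma 8. The $L^1$ error is at most $\|g\|_1/8$.
3. By (F2), each remaining term has $\alpha_i\ge2^{-K}$. Their total weight $\omega$ is therefore at most $2^K\|g\|_1$. Sample $M$ of these terms independently, with probabilities $\omega_i/\omega$. Let $\tilde g$ be $\omega/M$ times the sum of the sampled functions $\sigma_i1_{B_i}$. This estimate is unbiased, with mean squared error at most $\omega^2/M\le\|g\|_1^2/64$. So some outcome has $L^1$ error at most $\|g\|_1/8$. If no terms remain, take $\tilde g=0$.

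Thus $\|g-\tilde g\|_1\le\|g\|_1/4+V(g)/K$, and $\tau=\operatorname{sign}\tilde g$ belongs to $\mathcal T$. Finally,
$$\langle g,\tau\rangle\ge\|\tilde g\|_1-\|g-\tilde g\|_1\ge\|g\|_1-2\|g-\tilde g\|_1\ge\frac{\|g\|_1}2-\frac{2V(g)}K .$$
Rearranging proves the proposition. ∎
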